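# Deflated ALS: Tensor Decomposition up to the Uniqueness Threshold when the Weights Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting parameters allows a $d\times d\times d$ tensor to have a unique decomposition up to rank about $d^2/3$, but polynomial-time algorithms for random tensors stop near rank $d^{3/2}$. Non-uniform factor weights are usually seen as a further obstacle, especially for Alternating Least Squares (ALS). We show that they can close this gap. Suppose the factors are random and no interval $[x,2x]$ contains more than $d/\mathrm{polylog}(d)$ of the weights, as holds for geometric weights with any fixed ratio. Then a simple combination of deflation and ALS recovers every factor, to any accuracy and in polynomial time, for all ranks up to $(1-\epsilon)d^2/3$. The constant $1/3$ is optimal. The algorithm needs no warm start and tolerates adversarial noise nearly as large as the smallest weight.

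## 1 Introduction

Tensor decomposition is useful for learning latent variable models because it is unique, even when the number of factors $k$ exceeds the dimension $d$. A third-order tensor has $d^3$ entries and a rank-one term has $3d-2$ parameters, so there is room for about $d^2/3$ factors. Bhaskara et al. (2014) asked how closely efficient algorithms can approach the limits of uniqueness.

For random factors, the known algorithms are far from this limit. Sum-of-squares and spectral methods reach rank $d^{3/2}/\mathrm{polylog}(d)$ (Ma et al., 2016; Ding et al., 2022), and there is evidence that this is essentially optimal when the weights are nearly equal (Wein, 2023). Global guarantees for the alternating methods used in practice stop at rank about $d$. These guarantees also deteriorate with the ratio $\gamma=w_{\max}/w_{\min}$ of the weights.

Sharan and Valiant (2017) identified non-uniform weights as a main cause of failure for ALS, since several estimates are drawn to the same heavy factor. Their remedy, orthogonalizing the estimates, is available only for $k\le d$. For larger ranks they tried a heuristic that subtracts the factors found so far, decomposes the remainder, and refines all estimates with ALS. It performed well on overcomplete random tensors whose consecutive weights had ratio $1.05$, a setting outside their theory. This experiment raises the question of how large a rank deflation can handle when the weights decay.

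In this paper we show that deflation can go all the way to the uniqueness threshold. Our algorithm, *Deflated ALS*, reads one new factor off the residual and then refits all the estimates by standard ALS. It recovers every factor of a random tensor of rank $k\le(1-\epsilon)d^2/3$, provided that at most $d/\mathrm{polylog}(d)$ weights lie within a factor of two of each other. This covers:

- geometric weights with any fixed ratio, and even with ratio $1+\mathrm{polylog}(d)/d$;
- arbitrary weights when $k\le d/\mathrm{polylog}(d)$, with no bound on $\gamma$.

To our knowledge, this is the first polynomial-time guarantee beyond rank $d^{3/2}$ for third-order tensors with uniformly random factors, for any family of weights. The assumption has a price. At quadratic rank it forces $\gamma$ to be exponential in $d$, so the input must be known to polynomially many bits. We do not improve the known rank for equal weights.

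The proof rests on a description of what refitting does. A least squares fit makes the residual orthogonal to the tangent spaces of the recovered terms. This orthogonalization takes place in $\mathbb R^{d^3}$, which has room for $d^2/3$ such spaces. Near the threshold it discards most of the space, and with it most of the energy of every factor still to be found. We prove that, in the norms needed to find the next factor, it nevertheless acts like multiplication by a known scalar.

The same analysis applies when the rank is too large for the decomposition to be unique. In that case the algorithm still approximates the heaviest factors.

Section 2 reviews related work and Section 3 fixes notation. Section 4 presents the algorithm and its guarantees. Section 5 explains the proof through a linearized case and states the main lemmas. Complete proofs are in the Appendix.

## 2 Background and Related Work

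We first summarize the known rank guarantees, and then discuss the two procedures from which our algorithm is built.

### 2.1 Related Work on Tensor Decomposition

Linear algebraic methods handle linearly independent factors (Leurgans et al., 1993), factors satisfying Kruskal's condition (Sivan, 2026), and generic factors up to rank $(2-\epsilon)d$ (Kothari et al., 2025). Uniqueness at quadratic rank is studied in algebraic geometry through the same tangent spaces that we use (Lickteig, 1985; Bocci et al., 2014). Those arguments do not give efficient algorithms.

For random factors with equal weights, rank $d^{3/2}/\mathrm{polylog}(d)$ was reached in quasi-polynomial time by Ge and Ma (2015), in polynomial time by Ma et al. (2016), and with a spectral algorithm by Ding et al. (2022). Wein (2023) showed that low-degree polynomials fail above this rank, up to logarithmic factors, in a model with nearly equal weights. Recently Jha et al. (2026) reached rank $d^{3/2}\sqrt{\ell}/\mathrm{polylog}(d)$ in time $d^{\tilde O(\ell)}$. Their running time is nearly exponential in $d$ at nearly quadratic rank.

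### 2.2 Alternating Least Squares (ALS)

ALS maintains matrices $\hat A,\hat B,\hat C$ representing the terms $X_i=\hat A_i\otimes\hat B_i\otimes\hat C_i$. A *sweep* on a target $T$ minimizes $\|T-\sum_iX_i\|_F$ exactly over $\hat A$, then over $\hat B$, and then over $\hat C$.

Uschmajew (2012) proved local convergence near nondegenerate minima, and Hu et al. (2025) gave quantitative local results for orthogonal and incoherent tensors. Arvanitakis et al. (2025) proved that ALS fits the tensor from a random start if it is given $O(k^2)$ terms, though such a fit need not reveal the factors. Orthogonalized ALS (Sharan and Valiant, 2017) approximates all factors of a sufficiently incoherent symmetric tensor. For random factors and bounded $\gamma$, its guarantee reaches rank about $d^{1/4}$.

### 2.3 Deflation

Deflation repeatedly subtracts a rank-one approximation. It is well understood for orthogonal tensors (Anandkumar et al., 2014a; Mu et al., 2017), but in general subtraction can even increase the rank (Stegeman and Comon, 2010). Earlier terms must therefore be revised.

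The ingredients of our algorithm are familiar. Beylkin and Mohlenkamp (2005) add one term at a time and rerun ALS, and da Silva et al. (2015) study a related iteration. Hardt and Wootters (2014) grow the rank in stages to avoid polynomial dependence on the condition number in matrix completion. Finding a factor from the SVD of a random slice is due to Anandkumar et al. (2014b), who used it to obtain global guarantees at rank $O(d)$. Our contribution is the global guarantee at quadratic rank.

## 3 Notation

The input is
$$T=\sum_{i=1}^k w_it_i+E,\qquad t_i=A_i\otimes B_i\otimes C_i .$$
The vectors $A_i,B_i,C_i$ are independent and uniform on the unit sphere of $\mathbb R^d$. The weights $w_1\ge\dots\ge w_k>0$ are fixed and unknown. The noise $E$ may depend arbitrarily on the factors. The *crowding* of the weights is
$$m=\max_{x>0}\ \#\{i: x\le w_i\le 2x\}.$$

We identify tensors with vectors in $\mathbb R^{d^3}$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the Euclidean or operator norm. Contractions are written $R(x,y,z)$, $R(\cdot,y,z)$ and $R(x,\cdot,\cdot)$. The $d\times d^2$ flattening along mode $n$ is $R_{(n)}$. The norm $\|R\|_{\rm inj}$ is the maximum of $R(x,y,z)$ over unit vectors. The vector $g$ is always a fresh standard Gaussian in $\mathbb R^d$.

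The *tangent space* at $t_i$ is
$$V_i=\{x\otimes B_i\otimes C_i+A_i\otimes y\otimes C_i+A_i\otimes B_i\otimes z:\ x,y,z\in\mathbb R^d\}.$$
Let $U_i$ be an orthonormal basis matrix of $V_i$, and let $P_i=U_iU_i^T$. This projector is the sum of the projectors onto the three kinds of terms above, minus $2t_it_i^T$. Hence
$$\mathbb E P_i=pI,\qquad\text{where } p=\frac{3d-2}{d^3}.\qquad\text{We set }\rho_j=1-jp .$$

For a set of indices $S$, let $J_S=[U_i]_{i\in S}$ and $A_S=[A_i]_{i\in S}$. Let $\Pi_S$ be the projector onto $(\sum_{i\in S}V_i)^\perp$. We identify a tuple $\xi=(\xi_i)$, $\xi_i\in V_i$, with its coordinates in the bases $U_i$, and write $J\xi=\sum_i\xi_i$.

The number $\epsilon\in(0,1)$ is fixed and $d$ is sufficiently large in terms of $\epsilon$. The bounds in $O(\cdot)$ and $o(\cdot)$ depend only on $\epsilon$. The notation $\tilde O(\cdot)$ also hides a power of $\log d$ with an absolute exponent. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$. We take union bounds over polynomially many such events without comment.

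## 4 The Algorithm: Deflated Alternating Least Squares

**Algorithm 1 (Deflated ALS).**
*Input:* tensor $T$, number of rounds $r$, number of sweeps $N$.

Start with no terms, and let $q=\lceil\log d\rceil$. For $j=1,\dots,r$:

1. Form the residual $R=T-\sum_{i<j}X_i$.
2. For each of $d^3$ independent Gaussian vectors $g$, compute the top pair $(y,z)$ of unit singular vectors of $R(g,\cdot,\cdot)$. Keep the pair that maximizes $\|R(\cdot,y,z)\|$.
3. Set $\hat X=\rho_{j-1}^{-1}\,R(\cdot,y,z)\otimes y\otimes z$.
4. For $u=1,\dots,q$, update $X_1,\dots,X_{j-1}$ by $N$ ALS sweeps on the target $T-(u/q)\hat X$.
5. Set $X_j=\hat X$, and update $X_1,\dots,X_j$ by $N$ ALS sweeps on the target $T$.

Return $X_1,\dots,X_r$.

Steps 3 and 4 address the same phenomenon. The old terms have enough free parameters to absorb a fraction $1-\rho_{j-1}$ of any factor that has not been found. The residual therefore shows that factor with its weight multiplied by $\rho_{j-1}$, and Step 3 undoes this shrinkage. The old terms must then give back what they absorbed. Step 4 does this gradually, so that every run of ALS starts near its destination.

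A sweep costs $O(d^6)$ arithmetic operations, as does Step 2. We analyze the algorithm in exact arithmetic. Rounding of the input is covered by $E$.

**Variants of Deflated ALS.** If $r\le c_0d^2$ for a small absolute constant $c_0$, the guarantees below also hold with Step 4 omitted (Appendix C.3). The algorithm then just appends a term and reruns ALS.

### 4.1 Performance Guarantees

**Theorem 1.** *There is an absolute constant $K$ with the following property. Suppose that*
$$k\le(1-\epsilon)\frac{d^2}{3},\qquad m\le\frac{d}{\log^Kd},\qquad \|E\|_F\le\eta\le\frac{w_k}{\log d}$$
*for some $\eta>0$. Put $w_{k+1}=\eta$ and $\Gamma=\max_{i\le k}w_i/w_{i+1}$. Run Algorithm 1 with $r=k$ and $N\ge\log^Kd\cdot\log\Gamma$. Then w.o.p., after relabelling,*
$$\|X_i-w_i\,A_i\otimes B_i\otimes C_i\|_F=O(\eta)\qquad\text{for all } i\le k .$$

With the smallest such $N$, the algorithm uses $\tilde O(k\log\Gamma)$ sweeps and $\tilde O(kd^6\log\Gamma)$ operations. When $E=0$ we may take $\eta$ arbitrarily small, so the output converges to the exact decomposition at a linear rate. Weights with consecutive ratio $1.05$ have $m=15$.

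The noise condition is optimal up to the logarithm, since the noise $E=-w_kt_k$ erases a factor. The rank condition is optimal up to the factor $1-\epsilon$, by a standard dimension count.

**Proposition 1.** *Let $E=0$ and $k>d^3/(3d-3)$. For any weights, $T$ almost surely has infinitely many decompositions with those weights. No estimator returns the planted terms with positive probability.*

### 4.2 Guarantees for Tensors of Arbitrary Rank

Beyond the threshold, the heavy part of the decomposition can still be approximated.

**Theorem 2.** *Let $k$ be arbitrary and $m\le d/\log^Kd$. Suppose that $r\le\min\{k,(1-\epsilon)d^2/3\}$ and $\|E\|_F\le w_r/\log d$. Let $\Gamma\ge3$ satisfy $w_i/w_{i+1}\le\Gamma$ for all $i<r$, and let $N\ge\log^Kd\cdot\log\Gamma$. Then w.o.p. the output of Algorithm 1 can be labelled by a set $S$ of $r$ distinct indices so that*
$$\|X_i-w_it_i\|_F=O(w_i/\log d)\qquad\text{for all } i\in S .$$
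*The set $S$ contains every $i$ with $w_i>2w_r$.*

## 5 Proof Overview: the Linearized Case

Suppose the factors in a set $S$ have been found, and write $T=\sum_{i\in S}w_it_i+Y$. Imagine that each estimate ranges over the plane $w_it_i+V_i$ instead of over rank-one tensors. Refitting is then a linear regression, and its residual is exactly $\Pi_SY$.

The projector $\Pi_S$ retains a fraction $\rho=\rho_{|S|}$ of the dimensions, which suggests that $\Pi_SY\approx\rho Y$. This is false in Frobenius norm, because a single new factor has $\|\Pi_St_l-\rho t_l\|_F^2\approx\rho(1-\rho)$. Our first lemma shows that the error is small in injective norm and bounded on random slices. Among many slices, one amplifies the heaviest remaining factor by about $2\sqrt{\log d}$, which is enough to make it stand out.

From now on let $k'=\min\{k,r+d\}$, so that $\rho_j\ge\epsilon/2$ for all $j\le k'$. Let $\kappa=\log^{-K_0}d$, where $K_0$ is a large absolute constant. The constant $K$ is chosen after $K_0$. A *window* is a pair of subsets $H=\{1,\dots,h\}$ and $W=\{h+1,\dots,h+s\}$ of $[k']$ with $0\le s\le\kappa d$.

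**Lemma 1.** *There is $\Lambda=\tilde O(1)$ such that the following hold w.o.p., simultaneously for all windows.*

*(a) $|\langle A_i,A_j\rangle|\le1/\log d$ for distinct $i,j\le k'$, and $\|A_W^TA_W-I\|\le1/\log d$. The same holds for $B$ and $C$.*

*(b) Every tuple $\xi$ indexed by $[k']$ satisfies $\|\xi\|/\Lambda\le\|J\xi\|_F\le\Lambda\|\xi\|$ and $\max_i\|\xi_i\|=O(\|J\xi\|_F)$.*

*(c) $\|J_W\|\le2$ and $\|J_W^T\Pi_HJ_W-\rho_hI\|\le1/(\sqrt{\kappa d}\,\log d)$.*

*(d) For every $\alpha\in[-1,1]^W$, the tensor $Z_\alpha=(\Pi_H-\rho_hI)\sum_{l\in W}\alpha_lt_l$ satisfies*
$$\|Z_\alpha\|_{\rm inj}\le1/\log d,\qquad \mathbb E_g\|Z_\alpha(g,\cdot,\cdot)\|\le7 .$$

Uniformity in $\alpha$ is essential, because the order in which factors are found depends on the factors themselves. The remaining lemmas use the factors only through the event of Lemma 1, which we assume in their statements.

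Call $(S,v)$ *admissible* if $v>0$, $|S|\le r$, every weight in $S$ is at least $v/2$, and every weight outside $S$ is at most $v$. For such a pair set
$$H=\{i:w_i>d^3v\},\qquad W=\{i:d^{-3}v\le w_i\le d^3v\}.$$
Then $H\subseteq S\subseteq H\cup W$ and $|W|\le m\lceil6\log_2d\rceil\le\kappa d$. So $(H,W)$ is a window.

A *target* for $(S,v)$ is a tensor
$$T'=\sum_{i\in S}w_it_i+Y,\qquad Y=\sum_{l\notin S}\alpha_lt_l+E',\qquad|\alpha_l|\le w_l .$$
With it we associate
$$\delta=\frac{\|E'\|_F}{v}+\frac1{\log d},\qquad Y_0=\sum_{l\in W\setminus S}\alpha_lt_l,\qquad R^*=\Pi_SY .$$
We also define the tuple $\xi^*=(\xi_i^*)_{i\in S}$ by $J\xi^*=Y-R^*$. Thus $\xi^*$ and $R^*$ are the solution and the residual of the linearized problem.

**Lemma 2.** *If $\delta\le1$, then*
$$\|R^*-\Pi_HY_0\|_F=O(\delta v),\qquad\sum_{i\in S}\frac{\|\xi_i^*\|^2}{w_i}=O(\delta^2v).$$
*Moreover $R^*=\rho_{|S|}Y_0+Z$, where $\|Z\|_{\rm inj}=O(\delta v)$ and $\mathbb E_g\|Z(g,\cdot,\cdot)\|=O(v)$.*

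**Lemma 3.** *Let $(S,v)$ be admissible, with $|S|=j-1$ and $v$ equal to the largest weight outside $S$. Take $T$ as the target. Suppose that $\|E\|_F\le v/\log d$ and $\|R-R^*\|_F\le8v/\log d$. Then w.o.p. Steps 2 and 3 produce $\hat X$ such that, for some $l\notin S$,*
$$w_l\ge v/2\qquad\text{and}\qquad\|\hat X-w_lt_l\|_F=o(v).$$

It remains to show that ALS tracks the linearized problem. Given tensors $(X_i)_{i\in S}$ of rank at most one, write
$$X_i=w_it_i+\xi_i+\nu_i,\qquad \xi_i\in V_i,\quad\nu_i\perp V_i .$$
Put $\nu=\sum_i\nu_i$ and $D=\|J(\xi-\xi^*)\|_F$. The distance $D$ depends on $S$ and the target, but not on $v$. The residual is
$$R=T'-\sum_{i\in S}X_i=R^*-J(\xi-\xi^*)-\nu. \tag{5.1}$$

**Lemma 4.** *There are $c=c(\epsilon)>0$ and $N_0=\tilde O(1)$ with the following property. Suppose that $\delta\le c$ and that initially $D\le cv$. Then after $N_0$ or more sweeps on $T'$,*
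$$D\le3\delta v,\qquad\sum_{i\in S}\|\nu_i\|_F\le\delta v,\qquad\|X_i-w_it_i\|_F=O(\delta w_i)\quad\text{for all } i\in S .$$
*In particular $\|R-R^*\|_F\le4\delta v$.*

The reason is that the set of rank-one tensors has curvature about $1/w_i$ at $w_it_i$. There may be quadratically many recovered terms, but all except $\kappa d$ of them are so heavy that their curvature is negligible. The theorems follow by applying Lemmas 3 and 4 alternately while $v$ decreases.

## 6 Conclusion

When the weights decay, deflation with ALS refitting decomposes random tensors at essentially every rank at which decomposition is possible. The main question left open is the largest tolerable crowding. We handle $m\le d/\mathrm{polylog}(d)$, while the equal-weight problem suggests a limit near $d^{3/2}$. Our results are also asymptotic and concern independent random factors. It would be useful to treat symmetric or correlated factors, and to analyze the extraction of many factors per round, as in the experiment of Sharan and Valiant.

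## A Projecting away from random tangent spaces

In this appendix we prove Lemma 1. We use three tools of a standard kind, proved in Appendix D. In them, dimensions, numbers of terms, and the quantities $1/b$ and $1/\mu$ are at most polynomial in $d$. We write $\mathbb E_{i-1}$ for expectation given the past.

**Lemma 5.** *For a fixed matrix $M$ with $d^3$ columns and a fixed unit vector $x$, w.o.p.*
$$\|Mt_l\|^2=\tilde O(\|M\|_F^2/d^3),\qquad\|MU_l\|_F^2=\tilde O(\|M\|_F^2/d^2),\qquad\langle x,A_l\rangle^2=\tilde O(1/d).$$

**Lemma 6.** *Let $Y_i$ be adapted positive semidefinite matrices whose norms are always at most $\mathrm{poly}(d)$. Suppose that w.o.p. $\max_i\|Y_i\|\le b$ and $\|\sum_i\mathbb E_{i-1}Y_i\|\le\mu$. Then w.o.p.*
$$\Big\|\sum_i(Y_i-\mathbb E_{i-1}Y_i)\Big\|=\tilde O(\sqrt{\mu b}+b),\qquad\Big\|\sum_iY_i\Big\|=\tilde O(\mu+b).$$

**Lemma 7.** *Let $G_l$ be independent matrices with the same number of rows and $\|G_l\|\le1$. Let $\mu=\tilde O(1)$. Suppose that $\sum_l\|\mathbb EG_lG_l^T\|\le\mu$, and that w.o.p. $\|G_l^TG_{l'}\|^2\le\mu$ for all $l\ne l'$. Then w.o.p. the off-diagonal part of the block matrix $(G_l^TG_{l'})$ has norm $\tilde O(\sqrt\mu)$. Consequently*
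$$\Big\|\sum_lG_lG_l^T\Big\|\le\max_l\|G_l\|^2+\tilde O(\sqrt\mu).$$
*The same holds if independence and expectations are conditional on a fixed $\sigma$-field.*

No exponent hidden in $\tilde O$ below depends on $K_0$. Lemma 1(a) follows from Lemma 5, and from Lemma 7 with $G_l=A_l$ and $\mu=\kappa$.

### A.1 A martingale decomposition of the projector

Let $H$ and $W$ be any fixed disjoint subsets of $[k']$, relabelled so that $H=[h]$. Put $\mu_W=1/d+|W|/d^2$. Lemma 5 gives $\|U_l^TU_{l'}\|_F^2=\tilde O(1/d)$ for $l\neq l'$. So by Lemma 7, w.o.p.
$$\|J_W^TJ_W-I\|=\tilde O(\sqrt{\mu_W}). \tag{A.1}$$

Reveal the factors in $H$ one at a time, and write $\Pi_i=\Pi_{[i]}$. Define
$$\Delta_i=\Pi_{i-1}-\Pi_i,\qquad\tilde\Delta_i=\frac{\Pi_{i-1}P_i\Pi_{i-1}}{\rho_{i-1}},\qquad\tau_i=\Big\|\frac{U_i^T\Pi_{i-1}U_i}{\rho_{i-1}}-I\Big\|.$$
The $\Delta_i$ are mutually orthogonal projectors. The matrix $\Pi_{i-1}P_i\Pi_{i-1}$ has the same range as $\Delta_i$ and the same nonzero eigenvalues as $U_i^T\Pi_{i-1}U_i$. Therefore
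$$\Pi_{i-1}P_i\Pi_{i-1}\preceq\Delta_i,\qquad-\tau_i\Delta_i\preceq\tilde\Delta_i-\Delta_i\preceq\tau_i\Delta_i. \tag{A.2}$$

Since $\mathbb E_{i-1}\tilde\Delta_i=(p/\rho_{i-1})\Pi_{i-1}$, we have $\Pi_i/\rho_i-\Pi_{i-1}/\rho_{i-1}=(\mathbb E_{i-1}\tilde\Delta_i-\Delta_i)/\rho_i$. Summing over $i$ gives
$$\frac{\Pi_h}{\rho_h}-I=M_h+\Xi_h,\qquad M_h=\sum_{i\le h}\frac{\mathbb E_{i-1}\tilde\Delta_i-\tilde\Delta_i}{\rho_i},\qquad\Xi_h=\sum_{i\le h}\frac{\tilde\Delta_i-\Delta_i}{\rho_i}. \tag{A.3}$$

**The martingale term.** Condition on the first $i$ factors. The matrices $U_i^T\Pi_{i-1}P_l\Pi_{i-1}U_i$, $l\in W$, are then independent. Each has mean at most $pI$, and w.o.p. has trace $\tilde O(1/d)$ by Lemma 5. Lemma 6 gives $\|U_i^T\Pi_{i-1}J_W\|^2=\tilde O(\mu_W)$.

Now reveal the factors in $W$ first, which does not change $\mathbb E_{i-1}\tilde\Delta_i$. Apply Lemma 6 to $Y_i=\rho_i^{-1}J_W^T\tilde\Delta_iJ_W$. We have just shown that $b=\tilde O(\mu_W)$ is valid. The conditional means sum to a matrix of norm $O(hp\|J_W\|^2)=\tilde O(1)$. Hence w.o.p.
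$$\|J_W^TM_hJ_W\|=\tilde O(\sqrt{\mu_W}). \tag{A.4}$$

**The remainder.** Apply (A.4) with $[i]$ in place of $H$ and $\{l\}$ in place of $W$. This gives $\beta=\tilde O(d^{-1/2})$ such that w.o.p. $\|U_l^TM_iU_l\|\le\beta$ for all $i<l\le h$. On this event we bound $\bar\tau_l=\max_{i\le l}\tau_i$ by induction, starting from $\bar\tau_1=0$.

Suppose $\bar\tau_{l-1}\le1/2$. By (A.2), $\Delta_i\preceq2\tilde\Delta_i$ for $i<l$. Hence
$$\pm\,\Xi_{l-1}\preceq2\sum_{i<l}\bar\tau_i\frac{\tilde\Delta_i}{\rho_i}=2\sum_{i<l}\bar\tau_i\Big(\frac1{\rho_i}-\frac1{\rho_{i-1}}\Big)\Pi_{i-1}-2\sum_{i<l}\bar\tau_i(M_i-M_{i-1}).$$
The sequence $\bar\tau_i$ is nondecreasing, so summation by parts gives
$$\Big\|\sum_{i<l}\bar\tau_i\,U_l^T(M_i-M_{i-1})U_l\Big\|\le2\beta\bar\tau_{l-1}\le\beta .$$
By (A.3), $\tau_l=\|U_l^T(M_{l-1}+\Xi_{l-1})U_l\|$. Therefore
$$\tau_l\le3\beta+2\sum_{i<l}\bar\tau_i\Big(\frac1{\rho_i}-\frac1{\rho_{i-1}}\Big).$$
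The right side is nondecreasing in $l$, so it also bounds $\bar\tau_l$. The discrete Gronwall inequality gives $\bar\tau_l\le3\beta e^{4/\epsilon}\le1/2$, which continues the induction. By (A.2) and the orthogonality of the $\Delta_i$,
$$\|\Xi_h\|\le\bar\tau_h/\rho_h=\tilde O(d^{-1/2}). \tag{A.5}$$

Combining (A.1) with (A.3)–(A.5), w.o.p.
$$\|J_W^T\Pi_HJ_W-\rho_hI\|=\tilde O(\sqrt{\mu_W}). \tag{A.6}$$

**Proof of Lemma 1(c).** A window has $\mu_W\le2/d$. So (A.1) and (A.6) give the claim when $K_0$ is large. ∎

**Proof of Lemma 1(b).** Partition $[k']$ into $\tilde O(1)$ blocks $W$, each small enough that the errors in (A.1) and (A.6) are at most $\epsilon/4$. For each block take $H=[k']\setminus W$. Then $\|J_W\|\le2$ and
$$\|J\xi\|_F^2\ge\|\Pi_HJ_W\xi_W\|^2\ge(\epsilon/4)\|\xi_W\|^2 .$$
This bounds each $\|\xi_i\|$. Summing over the blocks gives the other two inequalities. ∎

### A.2 The injective norm

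Let $(H,W)$ be a window. We prove that w.o.p.
$$\|Z_\alpha\|_{\rm inj}=\tilde O(\|\alpha\|/\sqrt d)\qquad\text{for all }\alpha\in\mathbb R^W. \tag{A.7}$$
For $\alpha\in[-1,1]^W$ the bound is $\tilde O(\sqrt\kappa)\le1/\log d$, which is the first claim of Lemma 1(d).

Let $\mathsf T=[t_l]_{l\in W}$, so that $\|\mathsf T\|\le\|J_W\|\le2$. By (A.3) and (A.5), it suffices to bound $\langle x\otimes y\otimes z,M_h\mathsf T\alpha\rangle$ by $\tilde O(d^{-1/2})$ for all unit vectors $x,y,z,\alpha$.

Given the first $i$ factors, the vectors $U_i^T\Pi_{i-1}t_l$, $l\in W$, are independent. Their second moment matrices are at most $I/d^3$, and their squared norms are $\tilde O(d^{-2})$ by Lemma 5. By Lemma 6 there is $b=\tilde O(1/d)$ such that all the events
$$\mathcal G_i=\{\|U_i^T\Pi_{i-1}\mathsf T\|\le b\}$$
hold w.o.p.

Reveal $W$ first. Fix unit vectors $x,y,z,\alpha$, write $F=x\otimes y\otimes z$, and put
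$$f_i=\frac{\mathbf 1_{\mathcal G_i}}{\rho_i\rho_{i-1}}\big\langle U_i^T\Pi_{i-1}F,\ U_i^T\Pi_{i-1}\mathsf T\alpha\big\rangle .$$
By (A.2) and $\mathbb EP_i=pI$, we always have
$$\sum_i\|U_i^T\Pi_{i-1}F\|^2\le\sum_i\langle F,\Delta_iF\rangle\le1,\qquad\sum_i\mathbb E_{i-1}\|U_i^T\Pi_{i-1}F\|^2\le hp\le1 .$$
So the martingale $L=\sum_i(f_i-\mathbb E_{i-1}f_i)$ has total quadratic variation $[L]=O(b^2)$ and predictable quadratic variation $\langle L\rangle=O(b^2)$, surely.

Theorem 2.1 of Bercu and Touati (2008) states that every square integrable martingale satisfies
$$\mathbb P\big(|L|\ge a,\ [L]+\langle L\rangle\le\sigma^2\big)\le2e^{-a^2/(2\sigma^2)} .$$
Thus $|L|=O(b\sqrt d)$ except with probability $e^{-20d}$. Take a union bound over $1/8$-nets of the four spheres, which give at most $17^{4d}$ quadruples. The events $\mathcal G_i$ do not depend on $(x,y,z,\alpha)$, so $L$ is multilinear in these vectors. Its supremum is therefore at most twice its maximum on the nets, and is $\tilde O(d^{-1/2})$.

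Finally, on $\bigcap_i\mathcal G_i$, the quantity $\langle F,M_h\mathsf T\alpha\rangle$ differs from $-L$ by at most $\mathrm{poly}(d)\sum_i\mathbb E_{i-1}\mathbf 1_{\mathcal G_i^c}$, uniformly in the four vectors. By Markov's inequality this is at most $1/d$ w.o.p. This proves (A.7). ∎

### A.3 Random slices

We use Corollary 2.2 and Lemma 2.5 of Bandeira et al. (2023). They state that for a fixed tensor $Z$, with $\sigma(Z)=\max\{\|Z_{(2)}\|,\|Z_{(3)}\|\}$,
$$\mathbb E_g\|Z(g,\cdot,\cdot)\|\le2\sigma(Z)+O\Big(\sqrt{\sigma(Z)\|Z_{(1)}\|}\,\log^{3/4}d\Big). \tag{A.8}$$
To remove the logarithm, we split $Z_\alpha$ into one part with small $\|Z_{(1)}\|$ and one with small $\sigma$.

**Bounding the flattenings.** Condition on the factors in $H$. The tensors $Z_l=(\Pi_H-\rho_hI)t_l$, $l\in W$, are then independent. They satisfy $\|Z_l\|_F\le1$ and $\mathbb EZ_lZ_l^T\preceq I/d^3$.

Fix a mode, and let $F_l$ be the flattening of $Z_l$ along it. Then $\mathbb EF_lF_l^T\preceq I/d$ and $\mathbb EF_l^TF_l\preceq I/d^2$. For $l\ne l'$, Lemma 5 gives w.o.p.
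$$\|F_l^TF_{l'}\|_F^2=\tilde O(1/d),\qquad\|F_lF_{l'}^T\|_F^2=\tilde O(1/d^2).$$

Let $\lambda=1/(d\sqrt\kappa)$ and $L_l=(F_lF_l^T+\lambda I)^{-1/2}F_l$. Then
$$\|L_l\|\le1,\qquad\sum_l\|\mathbb EL_l^TL_l\|\le\frac{|W|}{\lambda d^2}\le\kappa,\qquad\|L_lL_{l'}^T\|^2=\tilde O\Big(\frac1{\lambda^2d^2}\Big)=\tilde O(\kappa).$$
Lemma 7, applied to the $F_l$ and to the $L_l^T$, gives
$$\Big\|\sum_lF_lF_l^T\Big\|\le1+\tilde O(\sqrt\kappa),\qquad\Big\|\sum_lL_l^TL_l\Big\|\le1+\tilde O(\sqrt\kappa). \tag{A.9}$$

Let $Q_l$ be any orthogonal projectors on $\mathbb R^d$, and let $\alpha\in[-1,1]^W$. The matrix $\sum_l\alpha_lQ_lF_l$ is the product of the block row $[\alpha_lQ_l(F_lF_l^T+\lambda I)^{1/2}]$ and the block column $[L_l]$. Since $|W|\lambda\le\sqrt\kappa$, it follows that
$$\Big\|\sum_l\alpha_lQ_lF_l\Big\|^2\le2\Big(\Big\|\sum_lQ_lF_lF_l^TQ_l\Big\|+\sqrt\kappa\Big). \tag{A.10}$$
Taking $Q_l=I$ shows that all three flattenings of $Z_\alpha$ have norm at most $2$.

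**The splitting.** Now use the first mode. Let $Q_l$ project onto the eigenvectors of $F_lF_l^T$ with eigenvalue at most $\kappa^{1/4}$. Define $Z^\flat$ by $Z^\flat_{(1)}=\sum_l\alpha_lQ_lF_l$, and let $Z^\sharp=Z_\alpha-Z^\flat$.

Since $Q_lF_lF_l^TQ_l\preceq F_lF_l^T$, the matrices $G_l=Q_lF_l$ satisfy $\mathbb EG_lG_l^T\preceq I/d$ and $\|G_l^TG_{l'}\|_F\le\|F_l^TF_{l'}\|_F$. Also $\|G_l\|^2\le\kappa^{1/4}$. Lemma 7 and (A.10) give
$$\|Z^\flat_{(1)}\|=\tilde O(\kappa^{1/8}).$$

Let $u_{l,a}$ be the remaining unit eigenvectors of $F_lF_l^T$. There are at most $\kappa^{-1/4}$ of them for each $l$. By (A.9),
$$\Big\|\sum_{l,a}u_{l,a}u_{l,a}^T\Big\|\le\kappa^{-1/4}\Big\|\sum_lF_lF_l^T\Big\|\le2\kappa^{-1/4}.$$
For a unit vector $y$ we have $Z^\sharp(\cdot,y,\cdot)=\sum_{l,a}\alpha_lu_{l,a}Z_l(u_{l,a},y,\cdot)^T$. By (A.7), $\|Z_l\|_{\rm inj}=\tilde O(d^{-1/2})$. Hence
$$\|Z^\sharp(\cdot,y,\cdot)\|_F^2\le2\kappa^{-1/4}\cdot|W|\kappa^{-1/4}\cdot\tilde O(1/d)=\tilde O(\sqrt\kappa).$$
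The same bound holds for the third mode, so $\sigma(Z^\sharp)=\tilde O(\kappa^{1/4})$.

By the triangle inequality, $\sigma(Z^\flat)\le3$ and $\|Z^\sharp_{(1)}\|\le3$. Applying (A.8) to both parts gives
$$\mathbb E_g\|Z_\alpha(g,\cdot,\cdot)\|\le6+\tilde O(\kappa^{1/16})\le7$$
when $K_0$ is large. None of the events used depends on $\alpha$. This completes the proof of Lemma 1. ∎

## B Finding the next factor

### B.1 Proof of Lemma 2

The weights below $d^{-3}v$ sum to at most $2md^{-3}v$. Therefore $\|Y-Y_0\|_F\le\delta v$.

Let $W'=S\cap W$. Since $H\subseteq S$, applying $\Pi_H$ to $R^*=Y-J\xi^*$ gives
$$R^*=\Pi_HY-\Pi_HJ_{W'}\xi^*_{W'}. \tag{B.1}$$
We have $J_{W'}^TR^*=0$, and so
$$(J_{W'}^T\Pi_HJ_{W'})\,\xi^*_{W'}=J_{W'}^T\Pi_HY_0+J_{W'}^T\Pi_H(Y-Y_0).$$
By Lemma 1(c), the matrix on the left is at least $(\epsilon/4)I$. The first term on the right is an off-diagonal block of $J_W^T\Pi_HJ_W$ applied to a vector of norm at most $v\sqrt{\kappa d}$. Its norm is therefore at most $v/\log d$. The second term has norm at most $2\delta v$. Thus $\|\xi^*_{W'}\|=O(\delta v)$, and (B.1) gives the first claim.

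By Lemma 1(b), $\|\xi^*\|\le\Lambda\|Y\|_F=O(\Lambda\sqrt d\,v)$. Hence
$$\sum_{i\in S}\frac{\|\xi_i^*\|^2}{w_i}\le\frac{2\|\xi^*_{W'}\|^2}{v}+\frac{\|\xi^*\|^2}{d^3v}=O(\delta^2v).$$

Finally, $|\rho_h-\rho_{|S|}|\,\|Y_0\|_F=O(v/\sqrt d)$. So $Z=R^*-\rho_{|S|}Y_0$ equals $(\Pi_H-\rho_hI)Y_0$ plus a tensor $E''$ with $\|E''\|_F=O(\delta v)$. Lemma 1(d) controls the first part. For the second, both $\|E''\|_{\rm inj}$ and $\mathbb E_g\|E''(g,\cdot,\cdot)\|$ are at most $\|E''\|_F$. ∎

### B.2 Proof of Lemma 3

Write $\rho=\rho_{|S|}$ and $\mathcal I=W\setminus S$. By Lemma 2 and the hypothesis on $R$,
$$R=\rho\sum_{l\in\mathcal I}w_lt_l+Z,\qquad\|Z\|_{\rm inj}=O(v/\log d),\qquad\mathbb E_g\|Z(g,\cdot,\cdot)\|=O(v).$$
By Lemma 1(a), the matrices $A_{\mathcal I},B_{\mathcal I},C_{\mathcal I}$ are within $1/\log d$ in operator norm of matrices $\tilde A,\tilde B,\tilde C$ with orthonormal columns. Put $\tilde Y=\sum_{l\in\mathcal I}w_l\tilde A_l\otimes\tilde B_l\otimes\tilde C_l$. Replacing one factor matrix at a time gives
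$$\|R-\rho\tilde Y\|_{\rm inj}=O(v/\log d). \tag{B.2}$$

**Some slice is good.** Choose $l_0\in\mathcal I$ with $w_{l_0}=v$. Write $g=g_0A_{l_0}+g^\perp$, where $g^\perp\perp A_{l_0}$. With probability $d^{-2-o(1)}$,
$$2\sqrt{\log d}\le g_0\le2\sqrt{\log d}+1 .$$
Condition on such a value of $g_0$.

By Lemma 1(a), the Gaussian tail bound and $|\mathcal I|\le d$, with probability $1-o(1)$ every other $l\in\mathcal I$ has $|\langle g,A_l\rangle|\le1.5\sqrt{\log d}$. By Jensen's inequality, $\mathbb E\|Z(g^\perp,\cdot,\cdot)\|=O(v)$. Also $g_0\|Z\|_{\rm inj}=o(v)$. So by Markov's inequality, $\|Z(g,\cdot,\cdot)\|=O(v)$ with probability at least $1/2$.

When both events occur, $R(g,\cdot,\cdot)$ is within $O(v)$ in operator norm of
$$\rho\,\tilde B\,\mathrm{diag}(w_l\langle g,A_l\rangle)\,\tilde C^T .$$
The top singular vectors of this matrix are $\tilde B_{l_0}$ and $\tilde C_{l_0}$, and its top two singular values differ by at least $\rho v\sqrt{\log d}/2$. By Wedin's theorem (1972), a perturbation moves the top singular vectors, up to sign, by at most a constant times its norm divided by this gap. So the top pair $(y,z)$ of the slice is within $o(1)$ of $(\pm\tilde B_{l_0},\pm\tilde C_{l_0})$. By (B.2),
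$$\|R(\cdot,y,z)\|\ge(1-o(1))\rho v. \tag{B.3}$$
With probability $1-\exp(-d^{1-o(1)})$, one of the $d^3$ slices satisfies (B.3). The selected pair then satisfies it too.

**The selected pair identifies a factor.** For the selected pair let $x=R(\cdot,y,z)/\|R(\cdot,y,z)\|$. Put $x_l=\langle x,\tilde A_l\rangle$, $y_l=\langle y,\tilde B_l\rangle$ and $z_l=\langle z,\tilde C_l\rangle$. By (B.2), (B.3) and Cauchy–Schwarz,
$$(1-o(1))v\le\sum_{l\in\mathcal I}w_lx_ly_lz_l\le\max_{l\in\mathcal I}w_l|x_l| .$$
So some $l$ has $w_l=(1-o(1))v$ and $|x_l|=1-o(1)$. Every other $x_{l'}$ is then $o(1)$, so the other indices contribute $o(v)$ to the sum. It follows that $x_ly_lz_l=1-o(1)$, and hence $\|x\otimes y\otimes z-t_l\|_F=o(1)$. By (B.2), $R(x,y,z)=\rho w_l+o(v)$. Since $\hat X=\rho^{-1}R(x,y,z)\,x\otimes y\otimes z$, the lemma follows. ∎

## C Proof of convergence for Deflated ALS

### C.1 Proof of Lemma 4

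The constants in $O(\cdot)$ below do not depend on $c$, which we choose small enough for each step. Let $\Omega$ be the region $D\le2cv$, and put $\vartheta=D/v+\delta$. On $\Omega$ we have $\vartheta\le3c$.

**Step 1: bounding the curvature.** Let $e=(e_i)_{i\in S}$ be any tuple with $e_i\in V_i$. Lemma 1(c) gives $\|Je\|_F^2\ge\|\Pi_HJe\|_F^2\ge(\epsilon/4)\|e_{S\cap W}\|^2$. Lemma 1(b) gives $\|e_H\|\le\Lambda\|Je\|_F$. The weights in $H$ exceed $d^3v$, so
$$\sum_{i\in S}\frac{\|e_i\|^2}{w_i}=O\Big(\frac{\|Je\|_F^2}{v}\Big). \tag{C.1}$$
Let $\theta_i=\|\xi_i\|/w_i$. Combining (C.1) for $\xi-\xi^*$ with Lemma 2 gives the first bound below. The second follows from $w_i\ge v/2$, and the third from Cauchy–Schwarz and (C.1).
$$\sum_i\theta_i\|\xi_i\|=O(\vartheta^2v),\qquad\sum_i\theta_i^2=O(\vartheta^2),\qquad\sum_i\theta_i\|e_i\|=O(\vartheta\|Je\|_F). \tag{C.2}$$
In particular $\theta_i\le1/2$ on $\Omega$.

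Write
$$\xi_i=\sigma t_i+x\otimes B_i\otimes C_i+A_i\otimes y\otimes C_i+A_i\otimes B_i\otimes z,$$
with $x\perp A_i$, $y\perp B_i$ and $z\perp C_i$. Let $a=w_i+\sigma\ge w_i/2$. Since $X_i$ has rank one and $\langle X_i,t_i\rangle=a\ne0$, it equals $a(A_i+x/a)\otimes(B_i+y/a)\otimes(C_i+z/a)$. Hence
$$\nu_i=\frac{x\otimes y\otimes C_i+x\otimes B_i\otimes z+A_i\otimes y\otimes z}{a}+\frac{x\otimes y\otimes z}{a^2}. \tag{C.3}$$
Thus $\xi$ is a system of coordinates on $\Omega$, and $\Omega$ is convex in these coordinates. The three unit factors of $X_i$, signed as in the product above, are $O(1/w_i)$-Lipschitz functions of $\xi_i$.

Let $\nu_i'e_i$ be the derivative of $\nu_i$ in the direction $e_i$, and let $\nu'e=\sum_i\nu_i'e_i$. By (C.3), $\nu_i'e_i$ is a sum of $O(1)$ rank-one tensors of two kinds. Those of the first kind have $A_i$, $B_i$ or $C_i$ as a factor and have norm $O(\theta_i\|e_i\|)$. Those of the second kind have norm $O(\theta_i^2\|e_i\|)$. The same description applies to $\nu_i$, with $\xi_i$ in place of $e_i$.

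By Lemma 2 and Lemma 1(a), $\|R^*\|_{\rm inj}=O(v)$. The same lemmas show that for $i\in S$, the matrices $R^*(A_i,\cdot,\cdot)$, $R^*(\cdot,B_i,\cdot)$ and $R^*(\cdot,\cdot,C_i)$ have norm $O(\delta v)$. Therefore
$$|\langle R^*,\nu_i'e_i\rangle|=O\big((\delta+\theta_i)\,v\,\theta_i\|e_i\|\big),$$
and likewise for $\nu_i$. Summing with (C.2), on $\Omega$ we obtain
$$\begin{aligned}\sum_i\|\nu_i\|_F&=O(\vartheta^2v),&|\langle R^*,\nu\rangle|&=O(\vartheta^3v^2),\\ \|\nu'e\|_F&=O(\vartheta\|Je\|_F),&|\langle R^*,\nu'e\rangle|&=O(\vartheta^2v\|Je\|_F).\end{aligned} \tag{C.4}$$

**Step 2: ALS stays in $\Omega$.** From now on let $e=\xi-\xi^*$ and $\varphi=\|R\|_F^2-\|R^*\|_F^2$. Since $R^*\perp Je$, equations (5.1) and (C.4) give
$$\varphi=\|Je+\nu\|_F^2-2\langle R^*,\nu\rangle=D^2+O(\vartheta^3v^2).$$
For small $c$, it follows that on $\Omega$
$$|\varphi-D^2|\le\tfrac14(D^2+\delta^2v^2). \tag{C.5}$$
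Initially $\varphi\le\frac32c^2v^2$, whereas $\varphi\ge\frac{11}4c^2v^2$ whenever $D=2cv$.

Consider one least squares update, and move the updated matrix along the segment from its old value to its new value. The squared error is convex on this segment, so $\varphi$ never exceeds its old value. Since $D$ varies continuously, it cannot reach $2cv$. All iterates therefore lie in $\Omega$.

**Step 3: a large distance forces a large gradient.** Let $\hat P_i$ project onto the tangent space at $X_i$, and let $G^2=\sum_i\|\hat P_iR\|_F^2$. The tensor $e_i+\nu_i'e_i$ is the derivative of $X_i$ in the direction $e_i$. It therefore lies in that tangent space, and its norm is at most $2\|e_i\|$. Using $\|e\|\le\Lambda D$, (5.1) and (C.4),
$$2\Lambda DG\ \ge\ -\langle R,Je+\nu'e\rangle=\langle Je+\nu-R^*,\ Je+\nu'e\rangle\ \ge\ D^2-O(\vartheta^2vD).$$
For small $c$, the last error term is at most $D(D+\delta v)/2$. Hence
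$$D\le4\Lambda G+\delta v. \tag{C.6}$$

**Step 4: a large gradient forces progress.** Suppose a sweep decreases $\varphi$ by $\zeta^2$. We claim that $G=O(\Lambda\zeta)$ at the end of the sweep.

Let $R^{(n)}$ and $\xi^{(n)}$ be the residual and coordinates after the $n$th update of the sweep, for $n=1,2,3$. Each update is an orthogonal projection. By Pythagoras it changes the residual by at most $\zeta$, so $\|R^{(n)}-R^{(3)}\|_F\le2\zeta$.

By (C.4) and the convexity of $\Omega$, the values of $\nu$ at $\xi^{(n)}$ and $\xi^{(3)}$ differ by at most $\frac12\|J(\xi^{(n)}-\xi^{(3)})\|_F$. Equation (5.1) then gives $\|J(\xi^{(n)}-\xi^{(3)})\|_F\le4\zeta$. By (C.1),
$$\sum_i\frac{\|\xi_i^{(n)}-\xi_i^{(3)}\|^2}{w_i^2}=O(\zeta^2/v^2). \tag{C.7}$$

Let $b_i',c_i'$ be the second and third unit factors of $X_i$ after the first update, and let $b_i,c_i$ be those at the end of the sweep. The normal equations say that $R^{(1)}(\cdot,b_i',c_i')=0$. Hence
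$$R^{(3)}(\cdot,b_i,c_i)=(R^{(3)}-R^{(1)})(\cdot,b_i,c_i)+\big[R^{(1)}(\cdot,b_i,c_i)-R^{(1)}(\cdot,b_i',c_i')\big].$$
We bound the Euclidean norm of each term, taken over all $i$.

The matrix with columns $B_i\otimes C_i$ has norm at most $\Lambda$, by Lemma 1(b). By (C.2), it is within $O(1)$ in Frobenius norm of the matrix with columns $b_i\otimes c_i$. So the first term contributes $O(\Lambda\zeta)$. By (5.1), $\|R^{(1)}\|_{\rm inj}=O(v)$. So by (C.7) and the Lipschitz bound on the unit factors, the bracket contributes $O(\zeta)$.

The second mode is handled in the same way using $R^{(2)}$. For the third mode, the contractions of $R^{(3)}$ vanish. Finally, $\|\hat P_iR^{(3)}\|_F^2$ is at most the sum of the squared norms of its three contractions. This proves the claim.

**Step 5: linear convergence.** By Step 4, (C.5) and (C.6), at the end of every sweep
$$\varphi\le O(\Lambda^4)\,\zeta^2+3\delta^2v^2 .$$
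So $\psi=\varphi-3\delta^2v^2$ satisfies $\psi_{\rm new}\le O(\Lambda^4)(\psi_{\rm old}-\psi_{\rm new})$. After $N_0=O(\Lambda^4\log d)$ sweeps we have $\psi\le v^2/d\le\delta^2v^2$. This persists because $\varphi$ never increases.

Now (C.5) gives $D\le3\delta v$, so $\vartheta\le4\delta$. By (C.4), $\sum_i\|\nu_i\|_F=O(\delta^2v)\le\delta v$. By (C.2), $\|\xi_i\|=O(\delta w_i)$. These bounds give the remaining claims. ∎

### C.2 Proof of Theorems 1 and 2

Assume the event of Lemma 1. In both theorems $\|E\|_F\le w_r/\log d$. So for the target $T$ and any scale $v\ge w_r$, we have $\delta\le2/\log d$.

We prove the following by induction. At the start of round $j$, the terms can be labelled by a set $S$ of size $j-1$ such that, with $v_j$ the largest weight outside $S$:

- the pair $(S,v_j)$ is admissible;
- the conclusions of Lemma 4 hold for the target $T$ at scale $v_j$.

Note that $v_j\ge w_j\ge w_r$. The claim holds for $j=1$, where $S$ is empty and $R=R^*=T$. Assume it for $j$, and write $v=v_j$.

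**Finding a factor.** The Gaussian vectors of round $j$ are independent of everything before them. So Lemma 3 applies. W.o.p. it gives $l\notin S$ with $w_l\ge v/2$ and $\|\hat X-w_lt_l\|_F=o(v)$.

**Gradual deflation.** The tensor $T-(u/q)\hat X$ is a target for $(S,v)$, with
$$\alpha_l=(1-u/q)w_l,\qquad E'=E+(u/q)(w_lt_l-\hat X).$$
So $\delta=o(1)$, uniformly in $u$. Passing from one target to the next changes $J\xi^*$, and hence $D$, by at most $\|\hat X\|_F/q=o(v)$. By induction on $u$, every run of ALS in Step 4 of the algorithm starts with $D=o(v)\le cv$, and Lemma 4 applies to it. Errors do not accumulate, because the conclusion of Lemma 4 does not depend on the starting distance.

Let $S'=S\cup\{l\}$ and $Y_0'=\sum_{i\in W\setminus S'}w_it_i$. After the last run, Lemmas 2 and 4 give
$$\Big\|T-\hat X-\sum_{i\in S}X_i-\Pi_HY_0'\Big\|_F=o(v),\qquad\sum_{i\in S}\|\nu_i\|_F=o(v). \tag{C.8}$$

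**Appending the new term.** Give $\hat X$ the label $l$. The pair $(S',v)$ is admissible and has the same window as $(S,v)$. Take $T$ as its target. By Lemma 2, its linearized residual $R^*$ is within $o(v)$ of $\Pi_HY_0'$. By (C.8), so is the actual residual $R$. Also $\|\nu_l\|_F\le\|\hat X-w_lt_l\|_F=o(v)$. So (5.1), applied to $S'$, gives
$$D\le\|R-R^*\|_F+\|\nu\|_F=o(v).$$
Lemma 4 therefore applies at scale $v$ to the sweeps in Step 5 of the algorithm.

**Lowering the scale.** Suppose $j<r$. The pair $(S',v')$ is admissible for every $v'\in[v_{j+1},v_j]$. After $N_0$ sweeps at scale $v'$ we have $D\le6v'/\log d\le cv'/2$. So Lemma 4 can be applied again at any admissible scale in $[v'/2,v']$. Only the analysis changes scale here, while the algorithm continues to sweep on $T$.

We claim that $v_j/v_{j+1}\le2\Gamma$. If $v_{j+1}<v_j$, let $i$ be the last index with $w_i>v_{j+1}$. Then $[i]\subseteq S'$, so $i\le j<r$, and $w_{i+1}=v_{j+1}$. Hence $v_j\le2w_i\le2\Gamma v_{j+1}$.

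Thus $O(N_0\log\Gamma)$ sweeps reach the scale $v_{j+1}$. This is at most $N$ when $K$ is large, which completes the induction.

**Conclusion of Theorem 2.** In round $r$, Lemma 4 at scale $v_r$ gives $\|X_i-w_it_i\|_F=O(w_i/\log d)$ for all $i\in S'$. The set $S'$ has $r$ elements, each of weight at least $v_r/2$. So $v_r\le2w_r$, and every index outside $S'$ has weight at most $2w_r$. ∎

**Conclusion of Theorem 1.** In round $k$ we have $S'=[k]$, so $(S',v')$ is admissible for all $0<v'\le v_k$. Continue halving the scale down to $v'=\eta\log d$. At all these scales $\delta\le2/\log d$. Since $v_k\le2w_k\le2\Gamma\eta$, this takes $O(N_0\log\Gamma)\le N$ sweeps.

Lemma 4 now gives $D\le6\eta$ and $\sum_i\|\nu_i\|_F\le2\eta$. Here $Y=E$, so $\|J\xi\|_F\le D+\|E\|_F\le7\eta$. By Lemma 1(b), $\|\xi_i\|=O(\eta)$ for every $i$. Hence $\|X_i-w_it_i\|_F=O(\eta)$. ∎

### C.3 Omitting the gradual deflation

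Suppose $\hat X$ is appended directly. By the induction hypothesis and Lemma 2, the new residual is within $o(v)$ of $\Pi_HY_0'-w_l(I-\Pi_H)t_l$. By Lemma 1(c), $\|(I-\Pi_H)t_l\|_F^2=hp+o(1)$. The argument for appending then gives $D\le(\sqrt{rp}+o(1))v$.

Let $c\le1$ be the constant of Lemma 4 for $\epsilon=1/2$. If $r\le c^2d^2/6$, then $D\le cv$, and the rest of the proof is unchanged. ∎

## D Proof of additional Lemmas

**Proof of Lemma 5.** Write each of $A_l,B_l,C_l$ as a standard Gaussian vector divided by its norm. W.o.p. the three squared norms are at least $d/2$. The projector $P_l$ is at most the sum of $I\otimes B_lB_l^T\otimes C_lC_l^T$ and its two analogues.

It therefore suffices to show that a nonnegative polynomial $f$ of degree at most $6$ in independent Gaussians is $\tilde O(\mathbb Ef)$ w.o.p. Gaussian hypercontractivity gives $(\mathbb Ef^n)^{1/n}=O(n^3)\,\mathbb Ef$ for $n\ge2$ (Janson, 1997, Chapter 5). Apply Markov's inequality with $n=\log^2d$. ∎

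**Proof of Lemma 6.** We use the matrix Freedman inequality (Tropp, 2011). For self-adjoint $n\times n$ martingale differences $\Phi_i$ with $\|\Phi_i\|\le b$, it states that
$$\mathbb P\Big(\Big\|\sum_i\Phi_i\Big\|\ge a,\ \Big\|\sum_i\mathbb E_{i-1}\Phi_i^2\Big\|\le\sigma^2\Big)\le2n\exp\Big(-\frac{a^2}{2\sigma^2+2ab/3}\Big).$$
Let $Y_i'=Y_i\mathbf 1_{\{\|Y_i\|\le b\}}$ and $\Phi_i=Y_i'-\mathbb E_{i-1}Y_i'$. Then $\|\Phi_i\|\le b$ and $\mathbb E_{i-1}\Phi_i^2\preceq b\,\mathbb E_{i-1}Y_i$. Take $\sigma^2=b\mu$ and $a=(\sqrt{\mu b}+b)\log^2d$. This gives the claimed bound for the truncated matrices.

W.o.p. no truncation occurs. The quantity $\sum_i\mathbb E_{i-1}\|Y_i-Y_i'\|$ has expectation $d^{-\omega(1)}$, so it is at most $b$ w.o.p. This removes the truncation. The second bound follows from the first. ∎

**Proof of Lemma 7.** Fix disjoint sets of indices $\mathcal I,\mathcal I'$, and write $G_{\mathcal I}=[G_i]_{i\in\mathcal I}$. We apply Lemma 6 three times.

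1. The summands $G_iG_i^T$, $i\in\mathcal I$, give $\|G_{\mathcal I}\|^2=\tilde O(1)$.
2. Condition on $G_l$ for some $l\in\mathcal I'$. The summands $G_l^TG_iG_i^TG_l$, $i\in\mathcal I$, give $\|G_{\mathcal I}^TG_l\|^2=\tilde O(\mu)$.
3. Condition on $G_{\mathcal I}$. The summands $G_{\mathcal I}^TG_lG_l^TG_{\mathcal I}$, $l\in\mathcal I'$, have norm $\tilde O(\mu)$. Their means sum to a matrix of norm at most $\mu\|G_{\mathcal I}\|^2$. So $\|G_{\mathcal I}^TG_{\mathcal I'}\|^2=\tilde O(\mu)$.

Now label the indices by distinct vectors in $\mathbb F_2^n$, with $n$ minimal. Each linear functional on $\mathbb F_2^n$ splits the indices into two sets. There are polynomially many functionals, and any two distinct indices are separated by exactly half of them.

The off-diagonal part of $(G_l^TG_{l'})$ is therefore twice the average, over these splits, of the matrix that keeps only the blocks crossing the split. Each such matrix has norm $\|G_{\mathcal I}^TG_{\mathcal I'}\|=\tilde O(\sqrt\mu)$. The last bound follows because $\sum_lG_lG_l^T$ and $(G_l^TG_{l'})$ have the same norm. For the conditional version, include the given $\sigma$-field at the start of each filtration. ∎

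**Proof of Proposition 1.** With the weights fixed, $T$ is an analytic function of the factors. They range over a connected manifold of dimension $3k(d-1)>d^3$. The differential attains its maximal rank on an open set of full measure. By the constant rank theorem, this set is covered by countably many charts in which the fibres are parallel coordinate planes of positive dimension.

A given collection of rank-one terms corresponds to only finitely many points, which differ by signs and permutations. So almost every $T$ has infinitely many decompositions. For the same reason, the set on which a deterministic estimator succeeds meets each fibre in finitely many points. It has measure zero by Fubini's theorem. For a randomized estimator, condition on its randomness. ∎
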